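# ONE TAYLOR EXPANSION SUFFICES FOR CELL-LOCAL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) shows that restarted multiplicative weights and projected ascent, run on supplied Lovász cells, have epochwise regret at most $5M\sqrt{ET\log(n+1)}+4L_yD_{\mathcal Y}\sqrt{ET}$. We prove this theorem, for the same algorithm and step sizes, by differentiating one scalar function twice. The function is the joint potential of the two players after a step of length $s$. Its slope at zero pays for the round's regret, and its curvature is at most the constant in the regret bound. The proof uses no earlier regret bound, concentration lemma, or mirror-descent machinery, and it also covers warm starts and general polyhedral cells. With a more careful final summation, it lowers the coefficient $5$ to $2+3/\sqrt2\approx4.12$, which is optimal for this algorithm.

## 1 INTRODUCTION

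The Lovász extension of a set function is affine on each of $n!$ simplices, called *cells*, and each cell has $n+1$ vertices (Lovász, 1983). A learner who is told the relevant cell can therefore run multiplicative weights (MW) on a short list of actions. Li et al. (2026) study restarting MW when the cell changes. Anonymous (2026), which we call the *source paper*, pairs this scheme with projected ascent and a doubling schedule. Its main result, Theorem 4.1, bounds the combined regret of the two players over $E$ epochs and $T$ rounds.

That proof analyzes the players separately. One lemma invokes the exponential-weights analysis and Hoeffding's lemma, and another invokes the analysis of projected gradient ascent. Each bound is summed over doubling blocks, and the results are added. Mirror descent can merge the two analyses, but it brings in Bregman projections and the strong convexity of entropy. This raises a question: *can both players be handled at once, with no general theory?*

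They can, because both step sizes are fixed multiples of one number $s$. Before projection, the usual potential of the updated state is an explicit function of $s$, and its first two derivatives give everything the theorem needs. Section 4.1 contains the whole proof. Nothing after it is needed for the main result.

**Relation to earlier analyses.** The ingredients are classical. The logarithmic potential for MW appears in Freund & Schapire (1999), the quadratic potential in Zinkevich (2003), and weighted sums of such potentials for games in Nemirovski et al. (2009). Bansal & Gupta (2019) give the closest exposition of the amortized argument. Second-order expansion of a potential is the method of Cesa-Bianchi & Lugosi (2003). Our contribution is to combine these ideas so that the intermediate results become unnecessary. Section 6 compares the routes.

## 2 BACKGROUND

**Lovász cells.** Let $n\ge1$. A permutation $\pi$ of $[n]$ determines the chain $C_i=\{\pi(1),\dots,\pi(i)\}$, $0\le i\le n$. Its cell is the convex hull of the indicators $\mathbf 1_{C_i}$. On this cell, the Lovász extension of $f(\cdot,y)$ is defined by

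$$
f_L\Big(\sum_{i=0}^n p_i\mathbf 1_{C_i},\,y\Big)=\sum_{i=0}^n p_i f(C_i,y)
\qquad\text{for every probability vector }p. \tag{1}
$$

**Projection.** Euclidean projection $\Pi$ onto a nonempty closed convex set $\mathcal Y$ satisfies

$$
\|\Pi z-u\|\le\|z-u\|\qquad\text{for all }u\in\mathcal Y. \tag{2}
$$

To see this, expand $\|(z-\Pi z)+(\Pi z-u)\|^2$. The cross term is nonnegative by first-order optimality of $\Pi z$.

## 3 PROBLEM SETUP

**Protocol and regret.** The rounds $1,\dots,T$ are divided into nonempty intervals $I_1,\dots,I_E$, called *epochs*. When epoch $j$ begins, the learner is given a cell $P_j$ but not the epoch's length. In round $t$ it plays $(x_t,y_t)$ and then sees a payoff $f_t\colon2^{[n]}\times\mathcal Y\to\mathbb R$, with Lovász extension $f_L^t$. Its regret is

$$
\mathrm{Reg}^{\mathrm{epoch}}_T=\sum_{j=1}^E\Big[\max_{y\in\mathcal Y}\sum_{t\in I_j}f_L^t(x_t,y)-\min_{x\in P_j}\sum_{t\in I_j}f_L^t(x,y_t)\Big]. \tag{3}
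$$

**Assumption 3.1 (Payoffs and feedback).** The set $\mathcal Y\subset\mathbb R^m$ is nonempty, compact and convex, with diameter $D_{\mathcal Y}$. Each $f_t(S,\cdot)$ is continuous and concave, and $|f_t|\le M$. After round $t$ the learner receives a supergradient $g_t$ of $f_L^t(x_t,\cdot)$ at $y_t$, with $\|g_t\|\le L_y$. The constants $M,L_y>0$ are known.

The source paper also assumes submodularity and bounded $x$-subgradients. We use neither. Our bounds hold for every realized sequence, so payoffs, cells and boundaries may depend on the past.

**Algorithm.** Each epoch has a prior $q$ on its chain with all $q_i\ge e^{-A}$. The *cold start* takes $q$ uniform and $A=\log(n+1)$. Put

$$
a=\frac{\sqrt{2A}}{M},\qquad b=\frac{D_{\mathcal Y}}{L_y},\qquad G=M\sqrt{2A}+L_yD_{\mathcal Y}.
$$

Divide each epoch into consecutive blocks of capacities $H=1,2,4,\dots$, where the end of the epoch may cut the last block short. Every block starts from the state $(p,y)=(q,y^0)$, with $y^0\in\mathcal Y$ fixed. In state $(p,y)$ the learner plays $x_t=\sum_ip_i\mathbf 1_{C_i}$ and $y_t=y$. It observes $\ell_i=f_t(C_i,y)$ and $g=g_t$, and updates with $s=1/\sqrt H$:

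$$
p_i^+=\frac{p_ie^{-sa\ell_i}}{Z(s)},\qquad Z(s)=\sum_ip_ie^{-sa\ell_i},\qquad y^+=\Pi(y+sbg). \tag{4}
$$

The products $sa$ and $sb$ are exactly the rates $\eta_H$ and $\beta_H$ in schedule (5) of the source paper.

## 4 EPOCHWISE UPPER BOUNDS

### 4.1 The supplied-cell theorem

**Theorem 4.1 (Supplied cells).** *Under Assumption 3.1, the algorithm satisfies $\mathrm{Reg}^{\mathrm{epoch}}_T\le(2+\sqrt2)\,G\sqrt{ET}$. In particular, with the cold start,*

$$
\mathrm{Reg}^{\mathrm{epoch}}_T\le5M\sqrt{ET\log(n+1)}+4L_yD_{\mathcal Y}\sqrt{ET}.
$$

*Proof.* Fix an epoch and let $y^\star$ attain its maximum in (3). By (1), its minimum is attained at a vertex $\mathbf 1_{C_k}$. By the supergradient inequality and (1), round $t$ contributes

$$
r_t:=f_L^t(x_t,y^\star)-\ell_k\le\langle p,\ell\rangle-\ell_k+\langle g,y^\star-y\rangle .
$$

Consider the nonnegative potential

$$
\Phi(p,y)=\frac1a\log\frac1{p_k}+\frac{\|y-y^\star\|^2}{2b}.
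$$

(If $D_{\mathcal Y}=0$, then $y=y^\star$ and we omit the quadratic term throughout.) At the start of a block, $\Phi\le A/a+D_{\mathcal Y}^2/(2b)=G/2$. By (2) and (4), a step of length $s$ leaves the potential at most

$$
\varphi(s)=\frac1a\log\frac{Z(s)}{p_k}+s\ell_k+\frac{\|y+sbg-y^\star\|^2}{2b}.
$$

We have $Z(0)=1$, $Z'(0)=-a\langle p,\ell\rangle$ and, term by term, $Z''\le a^2M^2Z$. Hence

$$
\begin{aligned}
\varphi(0)&=\Phi(p,y),\\
\varphi'(0)&=-\langle p,\ell\rangle+\ell_k+\langle g,y-y^\star\rangle\le-r_t,\\
\varphi''&=\frac1a\Big[\frac{Z''}{Z}-\Big(\frac{Z'}{Z}\Big)^2\Big]+b\|g\|^2\le aM^2+bL_y^2=G.
\end{aligned}
$$

Taylor's theorem at $s=1/\sqrt H$ gives $\Phi(p^+,y^+)\le\Phi(p,y)-r_t/\sqrt H+G/(2H)$. Sum this over the $h\le H$ rounds of a block. The potential starts at most $G/2$ and ends nonnegative, so

$$
\sum_{t\in\text{block}}r_t\le\sqrt H\Big(\frac G2+\frac{Gh}{2H}\Big)\le G\sqrt H. \tag{5}
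$$

The block of capacity $H$ begins in the $H$th round of its epoch, so every capacity in epoch $j$ is at most $|I_j|$. Summing each epoch from its last block backwards and applying Cauchy–Schwarz,

$$
\mathrm{Reg}^{\mathrm{epoch}}_T\le G\sum_{j=1}^E\sqrt{|I_j|}\,\sum_{i\ge0}2^{-i/2}\le(2+\sqrt2)\,G\sqrt{ET}.
$$

Finally, $(2+\sqrt2)\sqrt2<5$ and $2+\sqrt2<4$. □

### 4.2 Oracle and causal cells

The proof does not depend on how cells are chosen, so it applies to both access models of the source paper.

**Corollary 4.2 (Oracle cells).** *If an oracle names the cell before each round and changes it $\mathrm{SC}_T$ times, Theorem 4.1 holds on the maximal constant-cell epochs with $E=1+\mathrm{SC}_T$.*

The source paper's causal algorithm selects cells from past observations and uses a warm start. Let $w$ be the weight vector at a cell change, and fix $\alpha\in(0,1)$. The new prior is the normalization of

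$$
\tilde w_i=(1-\alpha)\,w_i\,\mathbb 1\{C_i\text{ lies in both chains}\}+\frac{\alpha}{n+1}.
$$

**Corollary 4.3 (Causal cells).** *For any causal cell rule producing $\widehat E$ epochs, with a uniform first prior and these warm starts, Theorem 4.1 holds on the selected cells with $E=\widehat E$ and $A=\log((n+1)/\alpha)$.*

*Proof.* Since $\sum_i\tilde w_i\le1$, every prior has $q_i\ge\alpha/(n+1)=e^{-A}$. □

These recover Corollary 4.3 and Theorem 4.5 of the source paper.

## 5 SHARPNESS AND GENERAL CELLS

### 5.1 The best constant for this algorithm

The short proof loses nothing in the MW term up to the middle expression of (5). Keeping that expression for the last block of each epoch gives the optimal coefficient.

**Proposition 5.1 (Sharp constant).** *Theorem 4.1 holds with $\kappa=\frac32+\sqrt2$ in place of $2+\sqrt2$. It fails for every smaller constant, even for the cold start with $n=1$, singleton $\mathcal Y$, submodular payoffs, and any fixed $E$.*

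Appendix A gives the proof. Thus the best universal coefficient of $M\sqrt{ET\log(n+1)}$ for this algorithm is $\kappa\sqrt2=2+3/\sqrt2$. We make no separate optimality claim for the coefficient of $L_yD_{\mathcal Y}\sqrt{ET}$.

### 5.2 Polyhedral cells

Now let each $P_j$ be any polytope with at most $V_{\max}$ vertices, and remove the maximizing player. Suppose the losses of epoch $j$ are affine on $P_j$ and bounded there by $M$ in absolute value. The learner plays the $p$-average of the vertices and uses the cold start, with $A$ the logarithm of the current number of vertices.

**Corollary 5.2 (Polyhedral cells).** *The epochwise regret is at most $5M\sqrt{ET\log V_{\max}}$.*

*Proof.* Affinity supplies (1), which is the only property of chains used in Theorem 4.1. Apply its proof in each epoch, with $D_{\mathcal Y}=0$ and $G\le M\sqrt{2\log V_{\max}}$. A one-vertex cell contributes zero. □

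This is Theorem 5.4 of the source paper with an explicit constant.

## 6 COMPARISON WITH EARLIER PROOFS

We know of three standard routes to such a bound. All finish, as ours does, with the doubling sum (Cesa-Bianchi & Lugosi, 2006) and Cauchy–Schwarz. They differ in how they reach the block bound (5).

**Separate analyses.** The source paper follows the textbook route. For MW, one bounds the logarithm of the total weight from below by the comparator's weight and from above by Hoeffding's lemma. For ascent, one telescopes squared distances. Written out, this requires two potentials, two telescoping sums, and a proof of Hoeffding's lemma. Section 4.1 has one potential, one telescoping sum, and no imported estimate.

**Mirror descent on the product space.** This route uses the same potential as ours (Nemirovski et al., 2009; Bansal & Gupta, 2019). It derives the one-step inequality from Bregman identities, the optimality condition for the Bregman projection, a dual-norm estimate, and Pinsker's inequality. Differentiating $\varphi$ replaces these four steps and needs only the Euclidean fact (2).

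**Smooth potentials of the cumulative gradient.** These analyses also expand a potential to second order (Cesa-Bianchi & Lugosi, 2003; Abernethy et al., 2014). In the Euclidean case they describe lazy projection, which is a different algorithm from (4). Covering both kinds of projection takes a more general framework (Juditsky et al., 2023). Our potential depends on the current state, so projection only lowers it.

**Scope of the simplification.** The known proofs are already short, and the gain here is in steps and prerequisites. We claim no new inequality. In particular, bounding $(\log Z)''$ is the idea behind a standard proof of Hoeffding's lemma (Hoeffding, 1963). For losses in $[-M,M]$, the termwise bound $Z''\le a^2M^2Z$ is all of that idea we need.

## 7 CONCLUSION

The supplied-cell theorem follows from one second-order expansion along the joint update of the two players. The same calculation gives the oracle, causal and polyhedral bounds, and it yields the best MW coefficient for the doubling schedule.

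## APPENDIX

## A PROOF OF PROPOSITION 5.1

**Upper bound.** Consider an epoch of length $N$ whose last block has capacity $H$. Then $H\le N<2H$, and that block has $h=N-H+1$ rounds. By (5), the epoch's regret divided by $G$ is at most

$$
(1+\sqrt2)(\sqrt H-1)+\frac{N+1}{2\sqrt H}\le(1+\sqrt2)\sqrt H+\frac{N}{2\sqrt H}.
$$

The function $u\mapsto(1+\sqrt2)u+N/(2u)$ is increasing for $u\ge\sqrt{N/2}$. Its value at $\sqrt H$ is therefore at most its value at $\sqrt N$, which is $\kappa\sqrt N$. Cauchy–Schwarz over the epochs gives $\kappa G\sqrt{ET}$.

**Lower bound.** In each block we use the adversary of Gravin et al. (2017), which first alternates between two experts and then favors one of them.

Take $n=M=1$ and singleton $\mathcal Y$, so that $G=\sqrt{2\log2}$. For signs $\varepsilon_t=\pm1$, set $f_t(\varnothing)=-\varepsilon_t$ and $f_t(\{1\})=\varepsilon_t$. Every set function on one element is submodular. In a block of capacity $H$, the MW rate is $\eta=G/\sqrt H$. If the earlier signs of the block sum to $\sigma$, the regret of round $t$ against $\varnothing$ is $\varepsilon_t(1-\tanh\eta\sigma)$.

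Let $d_H=\lceil H^{3/4}\rceil$. Starting from $\sigma=0$, each of the following phases yields regret at least $(1-o(1))\,G\sqrt H/2$ as $H\to\infty$.

1. *Alternation.* Play $\lfloor(H-d_H)/2\rfloor$ pairs $(+1,-1)$. Each pair contributes $\tanh\eta\sim G/\sqrt H$ and returns $\sigma$ to zero.

2. *Run.* Play $+1$ at least $d_H$ times. Since $\eta d_H\to\infty$ and $1-\tanh u$ is positive and decreasing, the contribution is at least

$$
\sum_{\sigma=0}^{d_H-1}(1-\tanh\eta\sigma)\ge\frac1\eta\int_0^{\eta d_H}(1-\tanh u)\,du\sim\frac{\log2}{\eta}=\frac{G\sqrt H}{2}.
$$

Now let $H$ be a large power of two. Fill each block of capacity $1,2,\dots,H/2$ with its alternation followed by a run. In the block of capacity $H$, play only a run of length $d_H$ and then end the epoch. The epoch has length $N=H-1+d_H\sim H$.

Every block contributes a nonnegative amount. The full blocks together contribute at least $(1+\sqrt2-o(1))\,G\sqrt H$, and the last block contributes at least $(\frac12-o(1))\,G\sqrt H$. The epoch's regret is thus at least $(\kappa-o(1))\,G\sqrt N$. Declaring $E$ such epochs gives $T=EN$ and regret at least $(\kappa-o(1))\,G\sqrt{ET}$. □
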